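\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Large eigenvalues of stochastic Hamiltonian systems with Markov chain: an existence criterion in dimension one and sharp asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}\quad We consider linear stochastic Hamiltonian systems driven by a Brownian motion and a finite Markov chain with positive transition rates. The block $H_{11}$ is positive, and the spectral parameter is added to $H_{22}$ with a positive weight. In dimension one, the coefficients may depend on both time and the state of the chain. For $C^3$ coefficients with $H_{14}\ne-1$, we give an explicit necessary and sufficient condition for the eigenvalues to be unbounded above. When it holds, the large eigenvalues are simple and satisfy $\rho_m=\pi^2(m-\frac12)^2/L^2-2M/L+O(1/m)$ with explicit constants $L$ and $M$. For continuous coefficients that do not depend on the chain and satisfy a matrix form of Peng's structural condition, we determine all eigenvalues in any dimension. They consist of a Sturm--Liouville sequence, which obeys Weyl's law, and possibly some eigenvalues of infinite multiplicity.

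\vspace{2mm}\noindent\textbf{Keywords.}\ Stochastic Hamiltonian system, regime switching, eigenvalue problem, Riccati equation, Pr\"ufer transformation.

\vspace{2mm}\noindent\textbf{MSC2020.}\ 60H10, 60J27, 34L15, 34L20

\section{Introduction}

Stochastic Hamiltonian systems are the forward-backward stochastic differential equations (FBSDEs) that express first-order optimality in stochastic control. They go back to Bismut \cite{B1973}, and the general theory of their backward component is due to Pardoux and Peng \cite{PP1990}. On an arbitrary time interval they can be solved by the four-step scheme \cite{MPY1994} or, under a monotonicity condition, by continuation \cite{HP1995,PW1999}.

The eigenvalue problem asks for the values of a parameter at which uniqueness is lost. It was posed by Peng \cite{P2000}. For constant scalar coefficients satisfying the monotonicity condition and the structural relation $H_{23}=-H_{33}H_{13}$, he obtained a sequence of eigenvalues tending to infinity from a Riccati equation and its dual. Wang and Wu \cite{WW2017} added Poisson noise. Jing and Wang showed that the $m$-th eigenvalue has order $m^2$, with different constants in the upper and lower bounds \cite{JW2021}, and they allowed time-dependent coefficients \cite{JW2}.

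Hamiltonian systems with a Markov chain arise in the control of regime-switching models \cite{D2011,ZES2012,LWZ2026}. Their eigenvalues were studied by Chen, Hu and Wu \cite{CHW}, whose paper is the closest to the present one. In dimension one they assume monotonicity and
\begin{equation}\label{peng}
H_{23}=-H_{33}H_{13},\qquad H_{24}=-H_{44}H_{14},
\end{equation}
and construct a sequence of eigenvalues of order $m^2$ above a threshold $\rho_b$ \cite[Theorems 5.8 and 5.11]{CHW}. Their coefficients are functions of time only, so the chain acts only as a noise. If the coefficients depend on the regime, the Riccati equations of the different regimes are coupled through singular terms, and \eqref{peng} no longer removes the singularities.

In this paper we treat regime-dependent coefficients in dimension one, assuming neither \eqref{peng} nor monotonicity. We assume that the transition rates, $H_{11}$ and the weight are positive, that the coefficients are $C^3$ in time, and that $H_{14}\neq-1$. Theorem \ref{main} shows that the eigenvalues are unbounded above \emph{if and only if} an explicit Condition (S) holds. This condition describes two families. In the first, an affine change of variable makes the Riccati equations of all regimes coincide. In the second, the regimes fall into two classes with different equations, which are linked by a substitution depending on the eigenvalue. For both families, Theorem \ref{growth} locates the large eigenvalues up to an error $O(1/m)$. In particular, it is not enough that each regime satisfies the assumptions of \cite{CHW} separately (Example \ref{ex}).

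We also return to the system of \cite{CHW} itself. Under a matrix form of \eqref{peng}, Theorem \ref{multi} gives all its eigenvalues and multiplicities in any dimension. It needs no threshold and identifies the exact constant in the $m^2$ law. It also corrects the simplicity statements in \cite{CHW,JW2}; see Remark \ref{counter}.

The decoupling by Riccati equations comes from \cite{P2000}. We replace the dual equation by the classical Pr\"ufer angle \cite{Pr1926}, and we use the averaging and the Liouville transformation familiar from Sturm--Liouville theory. The main new step is to prove that an eigenfunction forces the Riccati system through all its singular times. It rests on a lower bound for the speed of the angles, in the spirit of positive commutator estimates \cite{M1981}.

Section 2 formulates the problem. Section 3 develops the Pr\"ufer transformation. Section 4 treats the multi-dimensional case and is independent of Section 3. Section 5 contains the criterion and the asymptotic formula.

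\section{Preliminary and Problem Formulation}

\subsection{Preliminary}

Fix $T>0$. Let $B$ be a scalar Brownian motion, and let $\alpha$ be an independent Markov chain on a finite set $\D$ with at least two elements. We assume that $\alpha_0=1\in\D$ and that the rates $q_{ij}$, $i\ne j$, are positive. Put $r_i=\sum_{j\ne i}q_{ij}$. The filtration $(\mathcal F_t)$ is the augmented natural filtration of $(B,\alpha)$. Let $V^j_t$ be the number of jumps into $j$ up to time $t$, and set
\[
q^j_t=q_{\alpha_{t-}j}\one_{\{\alpha_{t-}\ne j\}},\qquad \tilde V^j_t=V^j_t-\int_0^tq^j_s\,\dd s,\qquad \tilde V=\sum_j\tilde V^j .
\]
Integrands of $\tilde V^j$ are taken to be zero on $\{\alpha_{t-}=j\}$. All state processes $Y$ are adapted and c\`adl\`ag with $\E\sup_t|Y_t|^2<\infty$, and all integrands are predictable and square integrable. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$. The positive constants $C$ and $\delta$ may change from line to line.

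\begin{lemma}\label{back}
Let $\dd Y=G\,\dd t+Z\,\dd B+\sum_j\Theta^j\dd\tilde V^j$ with $|G|\le C(|Y|+|Z|+\sum_j|\Theta^j|)$. If $Y_T=0$, then $Y$, $Z$ and all $\Theta^j$ vanish.
\end{lemma}
\begin{proof}
It\^o's formula gives
\[
\E|Y_t|^2+\E\int_t^T\Big(|Z|^2+\sum_jq^j|\Theta^j|^2\Big)\dd s=-2\E\int_t^T\langle Y,G\rangle\dd s.
\]
Apply the inequalities of Young and Gronwall.
\end{proof}

\subsection{Problem Formulation}

Let $H(t,i)$ be a symmetric $4\times4$ matrix with $H_{34}=0$, and let $W(t,i)=W_i(t)$ be a weight. In the notation of \cite{CHW}, $W=-\bar H_{22}$. The regime-switching Hamiltonian system is
\begin{equation}\label{RS}
\left\{\begin{aligned}
\dd x_t&=\Big[H_{21}x_t+(H_{22}+\rho W)y_t+H_{23}z_t+H_{24}\sum_jq^j_t\theta^j_t\Big]\dd t\\
&\quad+[H_{31}x_t+H_{32}y_t+H_{33}z_t]\dd B_t+\sum_j[H_{41}x_{t-}+H_{42}y_{t-}+H_{44}\theta^j_t]\dd\tilde V^j_t,\\
\dd y_t&=-\Big[H_{11}x_t+H_{12}y_t+H_{13}z_t+H_{14}\sum_jq^j_t\theta^j_t\Big]\dd t+z_t\dd B_t+\sum_j\theta^j_t\dd\tilde V^j_t,\\
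x_0&=0,\qquad y_T=0,
\end{aligned}\right.
\end{equation}
where all coefficients are evaluated at $(t,\alpha_{t-})$. We study it under the following assumption.

\medskip\noindent\textbf{Assumption (H1)} For every $i\in\D$, the functions $H(\cdot,i)$ and $W_i$ are $C^3$ on $[0,T]$, and $H_{11}>0$, $W_i>0$ and $H_{14}\ne-1$ everywhere.
\medskip

The system of \cite{CHW} has coefficients depending on $t$ only, and a single jump integrand. With $n\times n$ blocks it reads
\begin{equation}\label{CH}
\left\{\begin{aligned}
\dd x_t&=[H_{21}x_t+(H_{22}+\rho W)y_t+H_{23}z_t+H_{24}\theta_t]\dd t\\
&\quad+[H_{31}x_t+H_{32}y_t+H_{33}z_t]\dd B_t+[H_{41}x_{t-}+H_{42}y_{t-}+H_{44}\theta_t]\dd\tilde V_t,\\
\dd y_t&=-[H_{11}x_t+H_{12}y_t+H_{13}z_t+H_{14}\theta_t]\dd t+z_t\dd B_t+\theta_t\dd\tilde V_t,\\
x_0&=0,\qquad y_T=0.
\end{aligned}\right.
\end{equation}
If $n=1$ and all $r_i=1$, its solutions are the solutions of \eqref{RS} in which $\theta^j$ is the same for all $j\ne\alpha_{t-}$.

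\begin{definition}
A number $\rho\in\mathbb R$ is an \emph{eigenvalue} of \eqref{RS} or \eqref{CH} if that system has a nonzero solution. Its \emph{multiplicity} is the dimension of the space of solutions, and it is \emph{simple} if this dimension is one. A \emph{terminal solution} satisfies the differential equations and $y_T=0$, with no condition at the initial time.
\end{definition}

\section{Pr\"ufer Transformation of Hamiltonian System}

This section concerns \eqref{RS} under (H1), with $\rho=k^2$ and $k\ge1$. We write $\xi=(x,y)^\top$. For $j\ne\alpha_{t-}$, we denote by $\xi^j_t=(x^j_t,y^j_t)^\top$ the value that $\xi$ would take after a jump to $j$ at time $t$. Thus $y^j_t=y_{t-}+\theta^j_t$. In formulas for regime $i$, the entries of $H$ are evaluated at $(t,i)$.

\subsection{Deterministic directions}

We first show that a terminal solution lies on a line determined by the time and the regime.

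\begin{lemma}\label{lines}
(i) Any two terminal solutions on an interval $[s,T]$ satisfy $xy'-yx'\equiv0$.

(ii) For a terminal solution on $[0,T]$, the matrices $\Sigma_i(t)=\E[\xi_t\xi_t^\top\one_{\{\alpha_t=i\}}]$ are absolutely continuous and have rank at most one. Almost surely, $\xi_t\in\operatorname{ran}\Sigma_{\alpha_t}(t)$ for all $t$. Moreover, $\xi^j_t\in\operatorname{ran}\Sigma_j(t)$ holds $\dd t\otimes\dd\mathbb P$-a.e.\ on $\{\alpha_{t-}\neq j\}$.
\end{lemma}
\begin{proof}
(i) The drift of $xy'$ is
\[
-H_{11}xx'+(H_{22}+\rho W)yy'+H_{23}(zy'+z'y)+H_{33}zz'+\sum_jq^j\big[H_{24}(\theta^jy'+\theta'^jy)+H_{44}\theta^j\theta'^j\big].
\]
It is symmetric in the two solutions. Hence $xy'-yx'$ is a martingale, and it vanishes at $T$.

(ii) Absolute continuity follows from It\^o's formula. Fix $s$ and let $\mathcal G_t=\sigma(\alpha_u,B_u-B_s:s\le u\le t)$. Then $\mathcal F_t=\mathcal F_s\vee\mathcal G_t$, and $\mathcal F_s$ and $\mathcal G_T$ are conditionally independent given $\alpha_s$. It follows that $\E[\,\cdot\,|\mathcal G_T]$ commutes with the stochastic integrals over $(s,T]$. Indeed, this is clear when the integrand is a bounded $\mathcal F_s$-measurable variable times a bounded $(\mathcal G_t)$-predictable process, and such products span a dense subspace.

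Let $g$ be bounded and $\mathcal F_s$-measurable. The coefficients are $(\mathcal G_t)$-predictable on $(s,T]$, so $\E[g\xi_t|\mathcal G_T]$ is a terminal solution on $[s,T]$. Its value at $s$ is $\E[g\xi_s|\alpha_s]$, which is parallel to $\xi_s$ by (i). If $\Sigma_i(s)\ne0$, we can choose $g$ with $\E[g\xi_s|\alpha_s=i]\neq0$. Thus $\Sigma_i(s)$ has rank one.

For each fixed $t$ we have $\xi_t\in\operatorname{ran}\Sigma_{\alpha_t}(t)$ a.s. The range of $\Sigma_i$ is continuous on each of the sets $\{\Sigma_i\ne0\}$ and $\{\Sigma_i=0\}$. Each set has a countable subset from which all its other points can be approached from the right. Right continuity therefore gives the inclusion for all $t$ simultaneously. Consequently the predictable set $\{\xi^j_t\notin\operatorname{ran}\Sigma_j(t)\}$ is not charged by $V^j$, and so it is not charged by the compensator $q^j_t\dd t$.
\end{proof}

\subsection{Generalized Riccati equation systems}

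Introduce the functions
\begin{equation}\label{data}
\begin{gathered}
c_i=1+H_{14},\qquad \mu_i=\frac{H_{44}-H_{24}}{c_i},\qquad d_i=H_{23}+H_{33}H_{13},\qquad \omega_i=\sqrt{H_{11}W_i},\\
e_{ii}=\frac{H_{33}(t,i)-\mu_i}{W_i},\qquad e_{ij}=\frac{H_{44}(t,i)-\mu_j}{W_j}\quad(j\ne i),
\end{gathered}
\end{equation}
and let $\hat z=z-H_{13}y$. During a sojourn in regime $i$, system \eqref{RS} reads
\begin{equation}\label{soj}
\begin{aligned}
\dd x&=\Big[A_{1}x+(\rho W_i+A_{2})y+H_{23}\hat z-c_i\mu_i\sum_{j\ne i}q_{ij}y^j\Big]\dd t+[H_{13}x+d_iy+H_{33}\hat z]\dd B,\\
\dd y&=\Big[-H_{11}x+A_{3}y-H_{13}\hat z-c_i\sum_{j\ne i}q_{ij}y^j\Big]\dd t+[H_{13}y+\hat z]\dd B,
\end{aligned}
\end{equation}
where
\[
A_1=H_{12}-r_iH_{14},\qquad A_2=H_{22}+H_{13}H_{23}+r_i(H_{44}-2H_{24}),\qquad A_3=r_ic_i-H_{12}-H_{13}^2.
\]
The jumps obey $x^j-H_{44}y^j=c_i(x-\mu_iy)$. We rescale by putting $X=\omega_i(x-\mu_iy)/(kW_i)$ in regime $i$, and we set
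\[
\eta=(X,y),\qquad \hat d_i=\frac{\omega_id_i}{kW_i},\qquad \epsilon_{ij}=\frac{\omega_je_{ij}}{k},\qquad \gamma_{ij}=c_i\frac{W_i\omega_j}{W_j\omega_i}.
\]
Then
\begin{equation}\label{scaled}
\begin{aligned}
\dd X&=[k\omega_iy+\ell_1(\eta)+(\hat d_i-H_{13}\epsilon_{ii})\hat z]\dd t+[H_{13}X+\hat d_iy+\epsilon_{ii}\hat z]\dd B,\\
\dd y&=\Big[-k\omega_iX+\ell_2(\eta)-H_{13}\hat z-c_i\sum_{j\ne i}q_{ij}y^j\Big]\dd t+[H_{13}y+\hat z]\dd B,\\
X^j&=\epsilon_{ij}y^j+\gamma_{ij}X.
\end{aligned}
\end{equation}
Here $\ell_1,\ell_2$ are linear forms whose coefficients are bounded in $C^1[0,T]$, uniformly in $k\geq1$. It will be important that the $y^j$ do not occur in the first line.

Suppose that, on some time interval, $\eta=\zeta(\sin\phi_i,\cos\phi_i)$ in regime $i$, with $\phi_i$ deterministic and absolutely continuous. Whenever $\phi_j$ is defined, put
\[
S_{ij}=\sin\phi_j-\epsilon_{ij}\cos\phi_j=\sqrt{1+\epsilon_{ij}^2}\,\sin(\phi_j-\arctan\epsilon_{ij}).
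\]
The process $X\cos\phi_i-y\sin\phi_i$ vanishes during sojourns in $i$. Its diffusion and drift coefficients therefore vanish, that is,
\begin{equation}\label{rel}
S_{ii}\hat z=\hat d_i\zeta\cos^2\phi_i,\qquad
\zeta\dot\phi_i=[k\omega_i+f_i(t,\phi_i)]\zeta+\hat d_i\hat z\cos\phi_i+c_i\sin\phi_i\sum_{j\ne i}q_{ij}y^j .
\end{equation}
The function $f_i=\ell_1(\sin\phi,\cos\phi)\cos\phi-\ell_2(\sin\phi,\cos\phi)\sin\phi+H_{13}\hat d_i\cos^2\phi$ is bounded in $C^1$, uniformly in $k$. If $\eta^j=\zeta^j(\sin\phi_j,\cos\phi_j)$, the jump relation becomes
\begin{equation}\label{jump}
S_{ij}\zeta^j=\gamma_{ij}X.
\end{equation}
During the sojourn, the amplitude $\zeta=X\sin\phi_i+y\cos\phi_i$ satisfies
\begin{equation}\label{amp}
\dd\zeta=\Big[\ell_3(\zeta,\hat z)-c_i\cos\phi_i\sum_{j\ne i}q_{ij}y^j\Big]\dd t+\ell_4(\zeta,\hat z)\dd B,
\end{equation}
where $\ell_3,\ell_4$ are linear forms with bounded deterministic coefficients. For processes lying on these lines in all regimes, \eqref{rel}--\eqref{amp} are equivalent to \eqref{scaled}.

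Eliminating $\hat z$ and $y^j$ leads to the system
\begin{equation}\label{Pr}
\dot\phi_i=k\omega_i+f_i(t,\phi_i)+\sum_{j\in\D}N_{ij}^2\tau_{ij},\qquad \phi_i(T)=\frac\pi2,\qquad i\in\D,
\end{equation}
where
\[
\tau_{ij}=\frac{\cos\phi_j}{S_{ij}},\qquad N_{ii}=\hat d_i\cos\phi_i,\qquad N_{ij}=\sqrt{q_{ij}c_i\gamma_{ij}}\,\sin\phi_i\quad(j\ne i).
\]
Note that $c_i\gamma_{ij}>0$. In terms of the slopes $p_i=x/y=\mu_i+(kW_i/\omega_i)\tan\phi_i$, this is the generalized Riccati equation system
\begin{equation}\label{Ric}
\dot p_i=\rho W_i+F_i(t,p_i)+\frac{d_i^2}{p_i-H_{33}}+c_i^2\sum_{j\ne i}q_{ij}\frac{(p_i-\mu_i)^2}{p_j-H_{44}(t,i)},
\end{equation}
with
\begin{equation}\label{F}
F_i(t,p)=H_{11}p^2+[2H_{12}+H_{13}^2-r_i(1+2H_{14})]p+H_{22}+H_{13}(H_{23}+d_i)+r_i(H_{44}-2H_{24}).
\end{equation}
One can also obtain \eqref{Ric} by inserting $x=p_iy$ into \eqref{soj}.

\begin{definition}
A $C^1$ function $\phi=(\phi_i)$ on a subinterval of $[0,T]$ containing $T$ is a \emph{regular solution} if the zeros of each $S_{ij}$ are isolated, each $N_{ij}/S_{ij}$ is locally bounded, and \eqref{Pr} holds away from these zeros.
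\end{definition}

For a regular solution, $N_{ij}^2\tau_{ij}$ extends continuously by $0$ to the zeros of $S_{ij}$. Moreover,
\begin{equation}\label{sync}
S_{ii}(t)=0\ \Longrightarrow\ d_i(t)=0,\qquad\quad S_{ij}(t)=0\ \Longrightarrow\ \sin\phi_i(t)=0\quad(j\ne i).
\end{equation}
The singular terms in \eqref{Pr} take both signs. Nevertheless, they cannot stop the rotation.

\begin{lemma}\label{speed}
There are $k_0,\delta,C$, depending only on the data, such that every regular solution on an interval $(t_*,T]$ with $k\ge k_0$ has the following properties.

(i) $\dot\phi_i\ge\delta k$, and $t\mapsto k\omega_i/\dot\phi_i+Ct$ is nondecreasing.

(ii) Each subinterval of length $C/k$ contains a zero of $S_{ij}$ and a zero of $\sin\phi_i$. To the right of any zero of $S_{ij}$ we have $|S_{ij}(t)|\ge\delta k\operatorname{dist}(t,\{S_{ij}=0\})$.

(iii) $\phi$ has a finite limit at $t_*$.
\end{lemma}
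\begin{proof}
Put $v_i=\dot\phi_i/\omega_i$, $v=\min_iv_i$ and $\bar N_{ij}=N_{ij}/\sqrt{\omega_i}$. Then
\[
v_i=k+f_i/\omega_i+\sum_j\bar N_{ij}^2\tau_{ij},\qquad v_i(T)=k+O(1).
\]
We have $\dot\tau_{ij}=-w_{ij}/S_{ij}^2$ with $w_{ij}=\dot\phi_j-\dot\epsilon_{ij}\cos^2\phi_j$. Choose $C_1\ge1$, independent of $k$, such that $v\ge C_1$ implies $w_{ij}\ge\dot\phi_j/2$. Where $v\geq C_1$ and no $S_{ij}$ vanishes, completing the square gives
\[
\frac{\dd}{\dd t}\big(\bar N_{ij}^2\tau_{ij}\big)=2\dot{\bar N}_{ij}\cos\phi_j\frac{\bar N_{ij}}{S_{ij}}-w_{ij}\frac{\bar N_{ij}^2}{S_{ij}^2}\le\frac{\dot{\bar N}_{ij}^2}{w_{ij}}\le C\frac{v_i^2}{v}.
\]
The derivative of $f_i/\omega_i$ is at most $Cv_i$ there. Hence $\dot v_i\le Cv_i^2/v$, and $\dot v\le Cv$ a.e.

The $v_i$ are continuous across the isolated zeros. Therefore $v(t)\ge e^{-CT}v(T)$ as long as $v\ge C_1$ on $[t,T]$. For large $k$ this bound exceeds $C_1$, so it holds on all of $(t_*,T]$. It follows that $\dot v_i\le Cv_i^2/k$, which proves (i).

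By (i), the phase $\phi_j-\arctan\epsilon_{ij}$ increases at a rate of at least $\delta k$. It ends at $\pi/2+O(1/k)$. This gives (ii).

If (iii) fails, some $\phi_i$ tends to $-\infty$ as $t\downarrow t_*$. Then the zeros of $S_{ii}$ and of $\sin\phi_i$ accumulate at $t_*$. Since $d_i$ is Lipschitz, (ii) and \eqref{sync} show that $N_{ii}/S_{ii}$ is bounded. At the zeros of $\sin\phi_i$ the terms with $j\ne i$ in \eqref{Pr} vanish, so $\dot\phi_i$ is bounded along these zeros. The monotonicity in (i) then bounds $\dot\phi_i$ near $t_*$, a contradiction.
\end{proof}

\subsection{Continuation through the singular times}

The next two lemmas relate regular solutions to the Hamiltonian system in both directions.

\begin{lemma}\label{key}
If $k\ge k_0$ and \eqref{RS} has a nonzero terminal solution on $[0,T]$, then \eqref{Pr} has a regular solution on $(0,T]$.
\end{lemma}
\begin{proof}
In this proof, constants may depend on $k$ and on the solution. Let $n_i(t)=\E[|\eta_t|^2\one_{\{\alpha_t=i\}}]$. On $\{n_i>0\}$, Lemma \ref{lines} provides a locally absolutely continuous angle $\phi_i$, defined modulo $\pi$. Multiply \eqref{rel} and \eqref{jump} by $\zeta\one_{\{\alpha_t=i\}}/n_i$ and take expectations. We obtain
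\begin{equation}\label{weak}
\dot\phi_i=k\omega_i+f_i+\sum_jN_{ij}\Gamma_{ij}\ \text{ on }\{n_i>0\},\qquad S_{ij}\Gamma_{ij}=N_{ij}\cos\phi_j\ \text{ on }\{n_in_j>0\},
\end{equation}
almost everywhere, where
\[
\Gamma_{ii}=\frac{\E[\zeta\hat z\one_{\{\alpha_t=i\}}]}{n_i},\qquad \Gamma_{ij}=\frac{q_{ij}c_i}{\sqrt{q_{ij}c_i\gamma_{ij}}}\,\frac{\E[\zeta y^j\one_{\{\alpha_t=i\}}]}{n_i}\quad(j\neq i).
\]
These functions are locally square integrable on $\{n_i>0\}$. In particular, $\phi_i$ is locally $\frac12$-H\"older continuous there.

\emph{Step 1: if $s>0$ and $n_i(s)=0$ for some $i$, then $X_s=0$ a.s.}
The last line of \eqref{scaled} gives $|X|\le C|\eta^i|$ outside regime $i$. By It\^o's formula there is a nonnegative $h\in L^2(0,T)$ with
\[
\dot n_i\ge-h\sqrt{n_i}+\delta\,\E[X_t^2\one_{\{\alpha_t\ne i\}}].
\]
Hence $\sqrt{n_i(t)}\le\frac12\int_t^sh$ for $t\le s$, and
\[
\delta\int_t^s\E[X_u^2\one_{\{\alpha_u\ne i\}}]\dd u\le\Big(\int_t^sh\Big)^2=o(s-t).
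\]
The integrand on the left is continuous, so it vanishes at $s$. This proves the claim.

By Lemma \ref{back}, $\xi_T$ is not a.s.\ zero. Since $y_T=0$, neither is $X_T$. Step 1 shows that all $n_i(T)>0$, and we may take $\phi_i(T)=\pi/2$. Then $S_{ij}(T)=1$, so by \eqref{weak} $\phi$ is a regular solution near $T$.

Let $t_*\in[0,T)$ be the smallest number such that, on $(t_*,T]$, all $n_i$ are positive and $\phi$ is a regular solution. Suppose that $t_*>0$, and put $J=\{j:n_j(t_*)>0\}$.

\emph{Step 2: $J$ is not empty.}
On $(t_*,T]$, in regime $i$, we have $\hat z=N_{ii}\tau_{ii}\zeta$ and $\zeta^j=\gamma_{ij}\zeta\sin\phi_i/S_{ij}$. Thus $\zeta$ solves a linear SDE with locally bounded coefficients. By \eqref{amp}, its drift during sojourns in $i$ is $g_i\zeta$, where $g_i$ is deterministic and
\begin{equation}\label{drift}
g_i\le C+C|N_{ii}\tau_{ii}|-\sin\phi_i\cos\phi_i\sum_{j\ne i}q_{ij}c_i\gamma_{ij}\tau_{ij}.
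\end{equation}
We claim that the positive part of $g_i$ is integrable on a right neighbourhood of $t_*$. Values at $t_*$ are understood as right limits, which exist by Lemma \ref{speed}(iii).

If $S_{ij}(t_*)\ne0$, then $\tau_{ij}$ is bounded near $t_*$. Otherwise $0<\tau_{ij}\le C/(t-t_*)$ by Lemma \ref{speed}(i). So all terms in \eqref{Pr} are bounded below. Since $\dot\phi_i$ is integrable, each $N_{ij}^2\tau_{ij}$ is integrable.

It follows that $N_{ii}\tau_{ii}$ is integrable if $N_{ii}(t_*)\ne0$ or $S_{ii}(t_*)\ne0$. If both vanish, then $d_i(t_*)=0$ and $N_{ii}\tau_{ii}$ is bounded. For $j\ne i$, the function $\tau_{ij}$ is integrable if $\sin\phi_i(t_*)\ne0$. If $\sin\phi_i(t_*)=0$, then $\sin\phi_i\cos\phi_i>0$ just to the right of $t_*$, and the last term of \eqref{drift} is bounded above. The claim follows.

For $t$ slightly larger than $t_*$, let $\Omega_t$ be the event that $\alpha$ does not jump in $(t_*,t]$. Solving the linear equation on this event gives
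\[
\E[|\zeta_t|\one_{\Omega_t}]\le C\,\E|\zeta_s|,\qquad t_*<s<t,
\]
with $C$ independent of $s$. If $J=\emptyset$, the right side tends to zero as $s\downarrow t_*$. Then $\zeta_t=0$, and hence $\zeta_T=0$, on $\Omega_t$. Letting $t\downarrow t_*$ gives $\xi_T=0$ a.s., a contradiction.

\emph{Step 3: for $i\in J$, $\phi_i$ is differentiable at $t_*$.}
Here $\phi_i$ is defined on both sides of $t_*$. Fix $j\in\D$. If $N_{ij}(t_*)=0$, then $|N_{ij}|\le C|t-t_*|^{1/2}$, and the Cauchy--Schwarz inequality gives $\int_{t_*}^tN_{ij}\Gamma_{ij}=o(|t-t_*|)$.

Suppose that $N_{ij}(t_*)\ne0$. Then $j\in J$. This is trivial for $j=i$, and for $j\ne i$ it follows from Step 1 because $\sin\phi_i(t_*)\ne0$. Also $S_{ij}(t_*)\ne0$. Otherwise \eqref{weak} would give $|\Gamma_{ij}|\ge\delta|t-t_*|^{-1/2}$, which is not square integrable. So $N_{ij}\Gamma_{ij}$ is continuous near $t_*$.

Integrating \eqref{weak} now shows that $\dot\phi_i(t_*)$ exists. By Lemma \ref{speed}(i) it is at least $\delta k$. Consequently, for $t\ne t_*$ close to $t_*$,
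\begin{equation}\label{trans}
|S_{ij}(t)|\ge\delta|t-t_*|\quad\text{and}\quad\sin\phi_j(t)\ne0\qquad(i\in\D,\ j\in J).
\end{equation}

\emph{Step 4: $J=\D$.}
Suppose not. Fix $s<t_*$ close to $t_*$, and set
\[
\varsigma=\inf\{t\ge s:\alpha_t\in J\},\qquad \bar\eta_t=(\bar X_t,\bar y_t)=\eta_t\one_{\{t<\varsigma\}}.
\]
Then $\bar\eta_{t_*}=0$. Put
\[
R_t=\one_{\{t<\varsigma\}}\Big(|\eta_t|+|\hat z_t|+\sum_{j\notin J,\ j\ne\alpha_t}|y^j_t|\Big),\qquad \mathcal N^2=\E\int_s^{t_*}R_t^2\dd t.
\]
Write $\dd\bar\eta=(G^1,G^2)\dd t+\dd\mathcal M$ with a martingale $\mathcal M$. By \eqref{scaled}, \eqref{jump} and \eqref{trans},
\[
|G^1_t|\le CR_t,\qquad |G^2_t|\le CR_t+\frac{C|\bar X_t|}{t_*-t}.
\]
Since $\bar\eta_t=-\E[\int_t^{t_*}G_u\dd u\,|\,\mathcal F_t]$, the first bound yields $\|\bar X_t\|\le C(t_*-t)^{1/2}\mathcal N$. Therefore
\[
\sup_{s\le t\le t_*}\|\bar\eta_t\|+\|\mathcal M_{t_*}-\mathcal M_s\|\le3\int_s^{t_*}\|G_t\|\dd t\le C(t_*-s)^{1/2}\mathcal N.
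\]
Before $\varsigma$, the integrands of $\mathcal M$ include $H_{13}y+\hat z$ and the $y^j-y$ with $j\notin J$, $j\neq\alpha_{t-}$. Thus $\mathcal N\le C(t_*-s)^{1/2}\mathcal N$, with $C$ independent of $s$.

For all $s<t_*$ close enough to $t_*$ we conclude that $\mathcal N=0$, and so $n_i(s)=0$ for $i\notin J$. Step 1 then gives $\sin\phi_j(s)=0$ for $j\in J$. This contradicts \eqref{trans}, because $J\ne\emptyset$.

\emph{Step 5.}
Now all $n_i$ are positive near $t_*$, and by \eqref{trans} no $S_{ij}$ vanishes in a punctured neighbourhood of $t_*$. If $S_{ij}(t_*)=0$, Step 3 shows that $N_{ij}=O(|t-t_*|)$. Hence every $N_{ij}/S_{ij}$ is bounded near $t_*$, and the right side of \eqref{Pr} is continuous there. By \eqref{weak}, $\phi$ is a regular solution beyond $t_*$. This contradiction proves that $t_*=0$.
\end{proof}

\begin{lemma}\label{dec}
Let $k\ge k_0$, and suppose that \eqref{Pr} has a regular solution on $[0,T]$. Then $k^2$ is an eigenvalue of \eqref{RS} if and only if $p_1(0)=0$, and in that case it is simple.
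\end{lemma}
\begin{proof}
Put $\hat z=N_{ii}\tau_{ii}\zeta$ and $\zeta^j=\gamma_{ij}\zeta\sin\phi_i/S_{ij}$ in regime $i$. Together with \eqref{amp}, this defines a linear SDE for $\zeta$ with bounded coefficients. Its solution with $\zeta_0=1$ satisfies \eqref{rel}--\eqref{amp}, so it yields a terminal solution $\xi$. Each $\sin\phi_i$ has finitely many zeros, so a.s.\ $\xi$ never vanishes.

By Lemma \ref{lines}(i), any other terminal solution lies on the same lines. Its amplitude then solves the same SDE, so it is a constant multiple of $\xi$. Finally, $x_0=0$ exactly when $p_1(0)=0$.
\end{proof}

\section{Multi-dimensional Case}

This section concerns system \eqref{CH} in dimension $n\geq1$.

\medskip\noindent\textbf{Assumption (H2)} The matrices $H(t)$ and $W(t)$ are symmetric and continuous, with $H_{11}>0$ and $W>0$. There are scalar functions $\sigma_3,\sigma_4$ such that $H_{1l}=\sigma_lI_n$ and $H_{2l}=-\sigma_lH_{ll}$ for $l=3,4$.
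\medskip

For $n=1$ the last condition is \eqref{peng}, so (H2) follows from Assumption (H4) of \cite{CHW}. Put
\[
\sigma^2=\sigma_3^2+\sigma_4^2,\qquad \mathsf A=H_{21}+\tfrac12\sigma^2I_n,\qquad \mathsf C=H_{22}-\sigma_3^2H_{33}-\sigma_4^2H_{44},
\]
and consider the deterministic Sturm--Liouville problem
\begin{equation}\label{SL}
\frac{\dd}{\dd t}\binom{\mathsf x}{\mathsf y}=\mathcal H\binom{\mathsf x}{\mathsf y},\qquad \mathcal H=\begin{pmatrix}\mathsf A&\mathsf C+\rho W\\-H_{11}&-\mathsf A^\top\end{pmatrix},\qquad \mathsf x(0)=0,\quad\mathsf y(T)=0.
\end{equation}
Let $\Lambda_t$ be the space of values at time $t$ of the solutions of this ODE with $\mathsf y(T)=0$. For $l=3,4$ let
\[
E_l(t)=\{v\in\mathbb R^n:(H_{ll}(t)v,v)\in\Lambda_t\}.
\]
We call $\rho$ \emph{exceptional} if $E_3(t)$ or $E_4(t)$ is nonzero on a set of times of positive measure.

\begin{theorem}\label{multi}
Let Assumption (H2) hold.

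(i) The eigenvalues of \eqref{CH} are the eigenvalues of \eqref{SL} together with the exceptional numbers. An exceptional number has infinite multiplicity. Any other eigenvalue has the same multiplicity as for \eqref{SL}, which is at most $n$.

(ii) The eigenvalues $\rho_1\le\rho_2\le\cdots$ of \eqref{SL}, repeated according to multiplicity, satisfy
\[
\lim_{m\to\infty}\frac{\rho_m}{m^2}=\frac{\pi^2}{L^2},\qquad L=\int_0^T\operatorname{tr}\Big[\big(H_{11}^{1/2}WH_{11}^{1/2}\big)^{1/2}\Big]\dd t.
\]

(iii) If $H_{33}$ and $H_{44}$ are $C^1$, the exceptional numbers form a bounded set.
\end{theorem}
\begin{proof}
(i) Put $\hat z=z-\sigma_3y_-$ and $\hat\theta=\theta-\sigma_4y_-$. The equations for $\xi=(x,y)$ become
\begin{equation}\label{fw}
\dd\xi=\big(\mathcal H-\tfrac12\sigma^2\big)\xi\,\dd t+\xi_-(\sigma_3\dd B+\sigma_4\dd\tilde V)+\binom{H_{33}}{I_n}\hat z\,(\dd B-\sigma_3\dd t)+\binom{H_{44}}{I_n}\hat\theta\,(\dd\tilde V-\sigma_4\dd t).
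\end{equation}
For each triple $(y_0,\hat z,\hat\theta)$, this SDE has a unique solution with $\xi_0=(0,y_0)$. Let $\dot\Psi=-\Psi\mathcal H$ with $\Psi(T)=(0,I_n)$, so that $\ker\Psi(t)=\Lambda_t$. Then $Y=\Psi\xi$ satisfies $Y_T=y_T$ and
\[
\dd Y=-\tfrac12\sigma^2Y\dd t+Y_-(\sigma_3\dd B+\sigma_4\dd\tilde V)+Z_3(\dd B-\sigma_3\dd t)+Z_4(\dd\tilde V-\sigma_4\dd t),
\]
where $Z_3=\Psi\binom{H_{33}}{I_n}\hat z$ and $Z_4=\Psi\binom{H_{44}}{I_n}\hat\theta$. By Lemma \ref{back} and forward uniqueness, $y_T=0$ if and only if $Y_0=0$ and $Z_3=Z_4=0$. So the solutions of \eqref{CH} correspond linearly and bijectively to the triples with
\[
(0,y_0)\in\Lambda_0,\qquad \hat z_t\in E_3(t),\qquad\hat\theta_t\in E_4(t)\quad\text{a.e.}
\]
The orthogonal projections onto $E_l(t)$ are measurable in $t$, and (i) follows.

(ii) Problem \eqref{SL} is the eigenvalue problem of the closed semibounded form
\[
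\int_0^T\Big(\big|H_{11}^{-1/2}(\dot{\mathsf y}+\mathsf A^\top\mathsf y)\big|^2-\langle\mathsf C\mathsf y,\mathsf y\rangle\Big)\dd t,\qquad \mathsf y\in H^1,\quad\mathsf y(T)=0,
\]
relative to $\int_0^T\langle W\mathsf y,\mathsf y\rangle\dd t$. Its spectrum is discrete. Given $\varepsilon>0$, freeze $H_{11}$ and $W$ on the intervals of a fine partition. The form then lies between the two forms
\[
(1\pm\varepsilon)\int_0^T|H_{11}^{-1/2}\dot{\mathsf y}|^2\dd t\pm C_\varepsilon\int_0^T\langle W\mathsf y,\mathsf y\rangle\dd t
\]
with frozen coefficients, and the weight changes by a factor between $1-\varepsilon$ and $1+\varepsilon$.

On an interval of length $l$, diagonalizing $H_{11}^{1/2}WH_{11}^{1/2}$ splits the frozen problem into $n$ scalar ones. With Dirichlet or Neumann conditions, it has $\pi^{-1}l\sqrt\rho\,\operatorname{tr}[(H_{11}^{1/2}WH_{11}^{1/2})^{1/2}]+O(1)$ eigenvalues below $\rho$. Apply the min-max principle and let $\varepsilon\to0$. The counting function of \eqref{SL} is $(1+o(1))L\sqrt\rho/\pi$, which is (ii).

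(iii) If $\rho$ is exceptional, there are $l\in\{3,4\}$, times $t_j\to t$ with $t_j\ne t$, and unit vectors $v_j\in E_l(t_j)$ converging to some $v\in E_l(t)$. Let $(\mathsf x,\mathsf y)$ be the solution of the ODE with value $(H_{ll}(t)v,v)$ at $t$. The symplectic form is preserved by the ODE, so it vanishes on $\Lambda_{t_j}$. Hence
\[
\langle(\mathsf x-H_{ll}\mathsf y)(t_j),v_j\rangle=0.
\]
Dividing by $t_j-t$ and passing to the limit gives $\langle\frac{\dd}{\dd t}(\mathsf x-H_{ll}\mathsf y)(t),v\rangle=0$. The left side equals $\rho\langle W(t)v,v\rangle+O(1)$, so $|\rho|\le C$.
\end{proof}

\begin{remark}\label{counter}
Exceptional numbers do occur. Take $n=1$, $T=3\pi/2$, $H_{11}=W=1$, $H_{22}=H_{44}=-1$, and zero off-diagonal entries. Let $H_{33}$ be smooth and negative, and equal to $\cot(T-t)$ on the interval where $2\pi/3\le T-t\le3\pi/4$. For any bounded function $g$ supported in this interval,
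\[
x_t=\cos(T-t)\int_0^tg\,\dd B,\qquad y_t=\sin(T-t)\int_0^tg\,\dd B,\qquad z_t=g(t)\sin(T-t),\qquad\theta_t=0
\]
solves \eqref{CH} with $\rho=2$. This number is also an eigenvalue of \eqref{SL}. Assumption (H4) of \cite{CHW} holds with $\rho_b=1$. So the assertion that all eigenvalues above the threshold are simple, made in \cite[Theorem 5.8]{CHW} and \cite[Theorem 1.5]{JW2}, fails in general. By Theorem \ref{multi}, simplicity does hold for all sufficiently large eigenvalues when $H_{33}$ and $H_{44}$ are $C^1$.
\end{remark}

\section{One-dimensional Case}

We return to the regime-switching system \eqref{RS} under (H1), with the notation \eqref{data} and \eqref{F}. Condition (S) has three parts. The first two are as follows.

\medskip\noindent\textbf{(S1)} $H_{23}=-H_{33}H_{13}$ in every regime, and $\omega_i=\sqrt{H_{11}W_i}$ is a function $\omega(t)$ independent of $i$.

\smallskip\noindent\textbf{(S2)} There are functions $\nu_i(t)$ with $\nu_1=0$ such that $e_{ij}=\nu_i-\nu_j$ for all $i\ne j$.
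\medskip

When they hold, put
\[
\kappa_{ij}=q_{ij}c_i^2\frac{W_i}{W_j}>0,\qquad (\LL g)_i=\dot g_i+\sum_{j\ne i}\kappa_{ij}(g_j-g_i),\qquad \varpi=\frac{\dot\omega}{2\omega}.
\]
Define $C^2$ functions $a_i,b_i$ by the following identity of polynomials in $P$:
\begin{equation}\label{ab}
\omega^2P^2+2a_iP+b_i=\frac{F_i\big(t,\mu_i+W_i(P-\nu_i)\big)-\dot\mu_i}{W_i}+\dot\nu_i+\Big(\sum_{j\ne i}\kappa_{ij}-\frac{\dot W_i}{W_i}\Big)(P-\nu_i).
\end{equation}
Finally, let $Q_i=\omega^2b_i-a_i^2-(\LL a)_i$.

\medskip\noindent\textbf{(S3)} One of the following alternatives holds on $[0,T]$.
\begin{itemize}
\item[(A)] The functions $a_i$ and $b_i$ do not depend on $i$.
\item[(B)] All $\nu_i$ vanish, and $Q_i$ does not depend on $i$. There is a partition of $\D$ into two nonempty sets $\D_\pm$ such that $(a_i,b_i)=(a_\pm,b_\pm)$ for $i\in\D_\pm$, where $b_+>b_-$, $a_+(T)=a_-(T)$, and
\begin{equation}\label{B}
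\dot b_\pm=(b_\pm-b_\mp)\sum_{j\in\D_\pm}\kappa_{ij}\qquad\text{for every }i\in\D_\mp.
\end{equation}
\end{itemize}

Under (S1) and (S2), the substitution $P_i=(p_i-\mu_i)/W_i+\nu_i$ turns \eqref{Ric} into
\begin{equation}\label{P}
\dot P_i=\rho+\omega^2P_i^2+2a_iP_i+b_i+\sum_{j\ne i}\kappa_{ij}\frac{P_i-\nu_i}{P_j-\nu_i}(P_i-P_j).
\end{equation}
We use two angular forms of this system. First, let $P_i=(k/\omega)\tan\varphi_i$, so that $\tan\varphi_i=\tan\phi_i+\omega\nu_i/k$. Put $\psi_i=\arctan(\omega\nu_i/k)$ and $\tilde a_i=a_i+\varpi$. Then
\begin{equation}\label{vphi}
\dot\varphi_i=k\omega+\tilde a_i\sin2\varphi_i+\frac{\omega b_i}{k}\cos^2\varphi_i+\sum_{j\ne i}\kappa_{ij}G_{ij}\sin(\varphi_i-\varphi_j),\qquad G_{ij}=\frac{\sin(\varphi_i-\psi_i)}{\sin(\varphi_j-\psi_i)}.
\end{equation}
For large $k$, the quantities $|G_{ij}|$ and $|N_{ij}/S_{ij}|$ are comparable, uniformly in $k$.

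Second, define the following rational functions of $\rho$:
\begin{equation}\label{U}
\begin{gathered}
\lambda_i=\rho+b_i,\qquad \beta_i=\lambda_i\big(\LL(1/\lambda)\big)_i=-\frac{\dot b_i}{\lambda_i}+\sum_{j\ne i}\kappa_{ij}\frac{b_i-b_j}{\lambda_j},\qquad \chi_i=a_i+\frac{\beta_i}2,\\
U_i=\omega^2b_i+\chi_i^2-2a_i\chi_i-\dot\chi_i+\frac{\dot b_i}{\lambda_i}\chi_i-\sum_{j\ne i}\kappa_{ij}\Big(\frac{\lambda_i}{\lambda_j}\chi_j-\chi_i\Big).
\end{gathered}
\end{equation}
On an interval where all $\nu_i$ vanish, \eqref{P} says that $-(\LL(1/P))_i=\lambda_i/P_i^2+2a_i/P_i+\omega^2$. For $u_i=\lambda_i/P_i+\chi_i$, this becomes
\[
-\dot u_i=u_i^2+\omega^2\rho+U_i+\sum_{j\ne i}\kappa_{ij}\frac{\lambda_i}{\lambda_j}(u_j-u_i).
\]
Write $u_i=k\omega\cot\vartheta_i$, so that $\cot\varphi_i=(\rho/\lambda_i)\big(\cot\vartheta_i-\chi_i/(k\omega)\big)$. Then
\begin{equation}\label{vth}
\dot\vartheta_i=k\omega+\varpi\sin2\vartheta_i+\frac{U_i}{k\omega}\sin^2\vartheta_i+\sum_{j\ne i}\kappa_{ij}\frac{\lambda_i\sin\vartheta_i}{\lambda_j\sin\vartheta_j}\sin(\vartheta_i-\vartheta_j).
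\end{equation}
The same transformation is valid in case (A), for arbitrary $\nu_i$, when all $P_i$ are equal. Indeed, the coupling terms then vanish.

We choose the branches so that the maps $\phi_i\mapsto\varphi_i\mapsto\vartheta_i$ are $O(1/k)$-close to the identity in $C^1$. Note that $\sin\vartheta_i/\sin\varphi_i=1+O(1/k)$.

\subsection{The existence of large eigenvalues}

\begin{lemma}\label{nec1}
Under (H1), suppose that the eigenvalues of \eqref{RS} are unbounded above. Then (S1) and (S2) hold. Moreover, for each $\varepsilon>0$, the regular solutions given by Lemma \ref{key} satisfy $|N_{ij}/S_{ij}|\le C$ on $[\varepsilon,T]$, for all large eigenvalues $k^2$.
\end{lemma}
\begin{proof}
Let $k^2\to\infty$ through eigenvalues. By Lemma \ref{speed}(ii) and \eqref{sync}, $d_i$ has a zero in every interval of length $C/k$. So $d_i\equiv0$.

At the zeros of $\sin\phi_i$ we now have $\dot\phi_i=k\omega_i+f_i$. These zeros are $C/k$-dense, and the monotonicity in Lemma \ref{speed}(i) gives $\dot\phi_i\le Ck$ on $[\varepsilon/2,T]$. Thus $N_{ij}$ is $Ck$-Lipschitz there, and it vanishes at the zeros of $S_{ij}$. Lemma \ref{speed}(ii) gives $|N_{ij}/S_{ij}|\le C$ on $[\varepsilon,T]$. Consequently $\dot\phi_i=k\omega_i+O(1)$ on this interval.

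For $j\ne i$, every zero of $S_{ij}$ is a zero of $\sin\phi_i$. Counting zeros in an interval $I\subset[\varepsilon,T]$ gives $\int_I\omega_j\le\int_I\omega_i+O(1/k)$. This proves (S1).

Put $\nu_1=0$ and $\nu_i=e_{i1}$ for $i\ne1$, and fix $t\in(0,T)$. Near $t$, the function $\bar P_j=(k/\omega)\tan\phi_j$ has derivative $\rho+O(k)$ as long as it stays in a fixed bounded set. By \eqref{sync}, $\bar P_j=e_{ij}$ implies $\bar P_i=0$ for $i\neq j$.

Choose a zero $s_1$ of $\bar P_1$ with $s_1\to t$. For $i\ne1$, the function $\bar P_1$ meets $e_{i1}$ at a time
\[
s_i=s_1+\nu_i(t)/\rho+o(1/\rho),
\]
and $\bar P_i(s_i)=0$. Likewise, for any $i\neq j$, the function $\bar P_j$ meets $e_{ij}$ at a time $s_j+e_{ij}(t)/\rho+o(1/\rho)$, which is a zero of $\bar P_i$. Distinct zeros of $\bar P_i$ near $t$ are at least $\delta/k$ apart, so this time equals $s_i$. Hence $\nu_j(t)+e_{ij}(t)=\nu_i(t)$, and (S2) follows by continuity.
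\end{proof}

\begin{lemma}\label{nec2}
Under the assumptions of Lemma \ref{nec1}, the following statements hold.

(i) The function $Q_i$ and the number $a_i(T)$ do not depend on $i$.

(ii) If $\nu_l(t)\ne0$, then $b_i(t)+\nu_l(t)a_i(t)$ does not depend on $i$.

(iii) Let $I\subset[0,T]$ be an interval of positive length on which all $\nu_l$ vanish. For $t\in I$, the rational function $U_i(t,\cdot)$ does not depend on $i$. If $T\in I$, neither does $\chi_i(T,\cdot)$.
\end{lemma}
\begin{proof}
We work on $[\varepsilon,T]$ with $\varepsilon>0$ arbitrary, and let $k^2\to\infty$ through eigenvalues. The identities extend to the endpoints by continuity. By Lemma \ref{nec1}, the $G_{ij}$ are bounded and $\dot\varphi_i=k\omega+O(1)$.

For $j\ne l$, \eqref{sync} says that $P_j=\nu_l$ implies $P_l=\nu_l$. At such times $\varphi_j-\varphi_l\in\pi\mathbb Z$. These times are $C/k$-dense, while $\varphi_j-\varphi_l$ is $C$-Lipschitz and vanishes at $T$. Hence $\varphi_j=\varphi_l$ at all these times, and $\varphi_j-\varphi_l=O(1/k)$ throughout. Each $\varphi_j-\psi_l$ is strictly increasing. So, for every $l$, all the $P_j$ take the value $\nu_l$ simultaneously. For $l=1$, we obtain times $t_0>t_1>\cdots$ with $\varphi_i(t_n)=-n\pi$ for all $i$.

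(i) Put $\hat\varphi_i=\varphi_i-\tilde a_i\sin^2\varphi_i/(k\omega)$. By \eqref{vphi}, $\dot{\hat\varphi}_i=k\omega+O(1/k)$. The $\hat\varphi_i$ agree at the times $t_n$, so they differ by $O(k^{-2})$. Therefore
\[
\varphi_i-\varphi_j=\frac{a_i-a_j}{k\omega}\sin^2\varphi_i+O(k^{-2}).
\]
At $t=T$ this gives $a_i(T)=a_j(T)$. The definition and boundedness of $G_{ij}$ give $G_{ij}\sin\varphi_i=\sin\varphi_i+O(1/k)$. Using these two estimates in \eqref{vphi}, we find
\begin{equation}\label{avg}
\begin{gathered}
\dot{\hat\varphi}_i=k\omega+k^{-1}R_i(t,\varphi_i)+O(k^{-2}),\\
R_i(t,\varphi)=\omega b_i\cos^2\varphi-\frac{\tilde a_i^2}{\omega}\sin^22\varphi-\big(\LL(\tilde a/\omega)\big)_i\sin^2\varphi .
\end{gathered}
\end{equation}
The mean of $R_i$ with respect to $\varphi$ is
\[
\bar R_i=\frac{Q_i+\varpi^2-\dot\varpi}{2\omega}.
\]
Integrate \eqref{avg} over an interval $[t_{n+1},t_n]$ that shrinks to a given point $t$. This gives
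\[
\pi-k\int_{t_{n+1}}^{t_n}\omega\,\dd s=\frac{\pi}{k^2\omega(t)}\big(\bar R_i(t)+o(1)\big).
\]
The left side does not depend on $i$, so neither does $Q_i(t)$.

(ii) Let $t\in(0,T)$ and choose $t_n\to t$. All $P_i$ vanish at $t_n$, and all equal $\nu_l$ at a time $t_n+\nu_l(t)/\rho+o(1/\rho)$. Between these two times, the quotients in \eqref{P} are bounded and $\dot P_i=\rho+O(1)$. Hence $P_i-P_j=O(1/\rho)$, and
\[
\frac{\dd}{\dd t}(P_i-P_j)=2(a_i-a_j)P_j+b_i-b_j+O(1/\rho).
\]
Integrating between the two times and multiplying by $\rho$ gives, in the limit,
\[
(a_i-a_j)\nu_l^2+(b_i-b_j)\nu_l=0\quad\text{at }t.
\]

(iii) On $I$ we use \eqref{vth}, in which the quotients $\sin\vartheta_i/\sin\vartheta_j$ are bounded. With $\Delta=\max_{i,j}|\vartheta_i-\vartheta_j|$, we have
\begin{equation}\label{diff}
\frac{\dd}{\dd t}(\vartheta_i-\vartheta_j)=\frac{U_i-U_j}{k\omega}\sin^2\vartheta_i+O(\Delta),\qquad\Delta(t_n)=0.
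\end{equation}
For large $\rho$, the expansion $U_i=\sum_{p\ge0}U_i^{(p)}(t)\rho^{-p}$ converges uniformly and has continuous coefficients. Suppose that $p$ is the least index for which the $U_i^{(p)}$ are not all equal on $I$. On any $[t_{n+1},t_n]\subset I$, Gronwall's inequality gives $\Delta=O(k^{-2}\rho^{-p})$. Integrate \eqref{diff} over such an interval shrinking to an interior point $t$ of $I$. We obtain
\[
0=\frac{\pi\rho^{-p}}{2k^2\omega(t)^2}\big(U_i^{(p)}(t)-U_j^{(p)}(t)+o(1)\big)
\]
for all $i,j$. This contradicts the choice of $p$, so $U_i=U_j$ on $I$.

If $T\in I$, then \eqref{diff} gives $\Delta=0$ on $[t_0,T]$ for large $k$. Since $k\omega\cot\vartheta_i=\chi_i$ at $T$, the rational functions $\chi_i(T,\cdot)$ agree at infinitely many points. Hence they coincide.
\end{proof}

The next lemma solves these constraints explicitly.

\begin{lemma}\label{alg}
Assume (H1), (S1) and (S2). Statements (i)--(iii) of Lemma \ref{nec2} imply (S3). Conversely, under (S3), neither $U_i$ nor $\chi_i(T,\cdot)$ depends on $i$.
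\end{lemma}
\begin{proof}
\emph{Step 1: the poles of $U_i$.}
Let $I$ be as in (iii). Partition $\D$ according to the values $b_i(t)$. This partition is locally constant on a dense open subset of $I$, namely where the number of values is locally maximal. Near a point of that subset, let $K$ be a class with common value $b_K$.

By \eqref{U}, the residue of $\beta_i$ at $\rho=-b_K$ is
\[
w=-\dot b_K\quad\text{for }i\in K,\qquad w_i=(b_i-b_K)\sum_{j\in K}\kappa_{ij}\ne0\quad\text{for }i\notin K.
\]
The coefficient of $(\rho+b_K)^{-2}$ in $U_i$ is
\[
\tfrac14w^2-\tfrac12w^2-\tfrac12w^2\quad\text{for }i\in K,\qquad \tfrac14w_i^2-\tfrac12w_iw-\tfrac12w_iw\quad\text{for }i\notin K.
\]
In both cases the first two terms come from $\chi_i^2$ and $-\dot\chi_i$. The third comes from $\dot b_i\chi_i/\lambda_i$ if $i\in K$, and from the sum over $j$ if $i\notin K$. By (iii) the two coefficients are equal, so
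\begin{equation}\label{res}
(w_i-w)(w_i-3w)=0\qquad(i\notin K).
\end{equation}
Thus every difference $b_i-b_K$ with $i\notin K$ has the sign of $w$. No value can lie strictly between two others. So the $b_i(t)$ take at most two values, and by continuity this is true for every $t\in I$.

Let $\operatorname{osc}b=\max_ib_i-\min_ib_i$. Where $\operatorname{osc}b>0$, the two classes are locally constant, and \eqref{res} gives $|\frac{\dd}{\dd t}\operatorname{osc}b|\le C\operatorname{osc}b$. Therefore $\operatorname{osc}b$ either vanishes on $I$ or is positive on the closure of $I$.

\emph{Step 2: alternative (A).}
Let $E$ be the closure of the set where some $\nu_l$ is nonzero. By (ii),
\[
\operatorname{osc}b\le\max_l|\nu_l|\,\operatorname{osc}a\quad\text{on }E.
\]
Suppose that $E\ne\emptyset$. Each component of $[0,T]\setminus E$ has an endpoint in $E$, and all $\nu_l$ vanish at that endpoint. So $\operatorname{osc}b=0$ there, and by Step 1 on the whole component. Hence $\operatorname{osc}b\le C\operatorname{osc}a$ on $[0,T]$. The same inequality holds trivially if $\operatorname{osc}b\equiv0$.

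In either case, (i) gives $|\dot a_i-\dot a_j|\le C\operatorname{osc}a$ and $\operatorname{osc}a(T)=0$. Gronwall's inequality yields (A).

\emph{Step 3: alternative (B).}
In the remaining case, all $\nu_l$ vanish on $[0,T]$, and there are two fixed classes $\D_\pm$ with values $b_+>b_-$. By \eqref{res}, each quotient $w_i/w$ is continuous with values in $\{1,3\}$. It equals $1$ at $T$, because $\chi_i(T,\cdot)$ does not depend on $i$. So it equals $1$ everywhere, which is \eqref{B}.

Under \eqref{B}, every $\beta_i$ equals $\beta=-\dot b_+/\lambda_+-\dot b_-/\lambda_-$, where $\lambda_\pm=\rho+b_\pm$. Then \eqref{U} reduces to
\begin{equation}\label{UB}
U_i=Q_i-\frac{\beta^2}4-\frac{\dot\beta}2+\frac{a_i\dot b_i}{\lambda_i}-\sum_{j\ne i}\kappa_{ij}a_j\frac{b_i-b_j}{\lambda_j}.
\end{equation}
Compare the residues at $\rho=-b_\pm$ for two indices in $\D_\pm$. Since $\dot b_\pm\ne0$, the function $a_i$ is the same throughout each class. Together with (i), this gives (B).

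\emph{Step 4: the converse.}
It is clear in case (A). In case (B), the last two terms of \eqref{UB} add up to $a_+\dot b_+/\lambda_++a_-\dot b_-/\lambda_-$ for every $i$. Also $\chi_i(T,\cdot)=a_+(T)+\beta(T,\cdot)/2$ for every $i$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let Assumption (H1) hold. The eigenvalues of \eqref{RS} are unbounded above if and only if (S1), (S2) and (S3) hold. In that case, the eigenvalues above some finite level are simple and form an increasing sequence tending to $+\infty$.
\end{theorem}
\begin{proof}
Necessity follows from Lemmas \ref{nec1}--\ref{alg}.

Assume (S), and let $k$ be large. By Lemma \ref{alg}, we may write $U=U_i$ and $\chi(T)=\chi_i(T)$. Let $\vartheta$ solve the scalar equation
\begin{equation}\label{scalar}
\dot\vartheta=k\omega+\varpi\sin2\vartheta+\frac{U}{k\omega}\sin^2\vartheta,\qquad\vartheta(T)=\frac\pi2-\arctan\frac{\chi(T)}{k\omega(T)}.
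\end{equation}
Then $\vartheta_i=\vartheta$ solves \eqref{vth}. The corresponding angles $\phi_i$ are $C^1$ on $[0,T]$, end at $\pi/2$, and satisfy $\dot\phi_i=k\omega+O(1)$. So the $S_{ij}$ have finitely many zeros, and \eqref{Pr} holds away from them.

We have $N_{ii}=0$. In case (A), $G_{ij}=1$. In case (B), $G_{ij}=\sin\varphi_i/\sin\varphi_j=1+O(1/k)$. Thus $\phi$ is a regular solution on $[0,T]$.

By Lemma \ref{dec}, $k^2$ is an eigenvalue exactly when $P_1(0)$ equals $P^0:=-\mu_1(0)/W_1(0)$, and it is then simple. This condition means that $\Theta(k)\in\pi\mathbb Z$, where
\[
\Theta(k)=\arctan\Big(\frac{k\omega P^0}{\lambda_1+\chi_1P^0}\Big)\Big|_{t=0}-\vartheta(0).
\]
Differentiating \eqref{scalar} with respect to $k$ gives
\[
\frac{\dd}{\dd t}\partial_k\vartheta=\omega+O(k^{-2})+O(1)\,\partial_k\vartheta,\qquad\partial_k\vartheta(T)=O(k^{-2}).
\]
Hence $\partial_k\vartheta(0)\le-\delta$. The first term of $\Theta$ has derivative $O(k^{-2})$, so $\Theta'\ge\delta/2$ for large $k$. Therefore, for every large integer $m$, there is exactly one large $k_m$ with $\Theta(k_m)=(m-1)\pi$. The numbers $\rho_m=k_m^2$ are all the large eigenvalues.
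\end{proof}

\begin{remark}
For time-independent coefficients, alternative (B) is impossible, because \eqref{B} forces $\dot b_\pm\neq0$. For regime-independent coefficients with all $r_i=1$, Condition (S) is exactly \eqref{peng}. Indeed, (S2) then says that $\mu_i=H_{44}$, and (A) is automatic. In this case, under (H1), Theorems \ref{multi} and \ref{main} show that \eqref{peng} is necessary and sufficient for the scalar system \eqref{CH} to have arbitrarily large eigenvalues.
\end{remark}

\begin{example}\label{ex}
Let $\D=\{1,2\}$ and $q_{12}=q_{21}=\frac12$. Take
\[
H_{11}=W=1,\qquad H_{33}=H_{44}=-1,\qquad H_{13}=H_{23}=H_{14}=H_{24}=0.
\]
Then (S1) and (S2) hold, with $\nu_i=0$, $\kappa_{ij}=\frac12$, $a_i=H_{12}-1$ and $b_i=H_{22}-2H_{12}+1$. If $H_{22}<0$, each regime separately satisfies Assumption (H4) of \cite{CHW}.

(a) Let $H_{12}=0$ and $H_{22}(t,i)=-i$. The $b_i$ are distinct constants, so (S3) fails. The eigenvalues are bounded above, although each frozen regime has an unbounded sequence of them.

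(b) Label the two regimes by $\pm$, and let
\[
H_{12}=1\pm(t-T)e^t,\qquad H_{22}=-C_0\pm(1+2(t-T))e^t,
\]
with $C_0$ so large that $H_{22}<0$. Then
\[
a_\pm=\pm(t-T)e^t,\qquad b_\pm=-C_0-1\pm e^t,\qquad Q_\pm=-C_0-1-(t-T)^2e^{2t}.
\]
Alternative (B) holds, so the eigenvalues are unbounded above.
\end{example}

\subsection{The asymptotic formula for the eigenvalues}

\begin{theorem}\label{growth}
Let Assumption (H1) and Condition (S) hold, and put
\[
L=\int_0^T\omega\,\dd t,\qquad M=\frac{a_1(T)+\varpi(T)}{\omega(T)}-\frac{\omega(0)\mu_1(0)}{W_1(0)}+\int_0^T\frac{Q_1+\varpi^2-\dot\varpi}{2\omega}\,\dd t.
\]
The large eigenvalues of \eqref{RS} can be numbered consecutively as $\{\rho_m\}_{m\ge m_0}$ so that
\[
\rho_m=\frac{\pi^2}{L^2}\Big(m-\frac12\Big)^2-\frac{2M}{L}+O\Big(\frac1m\Big),\qquad m\to\infty.
\]
\end{theorem}
\begin{proof}
Use the numbering and the regular solution from the proof of Theorem \ref{main}, with $k=k_m$. On the whole of $[0,T]$, the $G_{ij}$ are bounded, the $\varphi_i$ differ by $O(1/k)$, and they pass through multiples of $\pi$ simultaneously. Only these facts were used to derive \eqref{avg}, so \eqref{avg} holds on $[0,T]$.

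The function $R_1-\bar R_1$ is a trigonometric polynomial in $\varphi$, with mean zero and $C^1$ coefficients. Since $\dot\varphi_1=k\omega+O(1)$, an integration by parts gives
\[
\int_0^T\big(R_1(t,\varphi_1)-\bar R_1\big)\dd t=O(1/k).
\]
The terminal condition and the equation $\Theta(k)=(m-1)\pi$ give
\[
\hat\varphi_1(T)=\frac\pi2-\frac{a_1(T)+\varpi(T)}{k\omega(T)},\qquad\hat\varphi_1(0)=-(m-1)\pi+\frac{\omega(0)P^0}{k}+O(k^{-3}).
\]
Integrating \eqref{avg} over $[0,T]$, we obtain
\[
k_mL+\frac M{k_m}=\Big(m-\frac12\Big)\pi+O(k_m^{-2}).
\]
Squaring this relation proves the theorem.
\end{proof}

\end{document}
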